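# Combining Multiple Heuristics from Censored Logs

Claude

*Autonomous unpublished manuscript*

## Abstract

A portfolio of $k$ heuristics stops when one of them returns an answer, so its logs record one running time per instance and censor the rest. We determine how many logged runs are needed to learn a task-switching schedule whose expected cost is within a factor $\alpha$ of optimal. If the logging schedules are designed freely but fixed in advance, the answer is
$$\exp\Big(\tilde\Theta\big(\min\{k^{1/4}\alpha^{-1/3},\ k^{1/3}\alpha^{-1/2}\}\big)\Big).$$
Thus the best ratio obtainable from polynomially many runs is $\tilde\Theta(k^{2/3})$, and a near-optimal schedule takes $\exp(\tilde\Theta(k^{1/4}))$ runs. We also give an online strategy that approaches the best schedule after subexponentially many instances without solving any instance twice. Finally, we determine the trade-off between approximation ratio and number of non-adaptive value queries for maximum coverage.

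## Introduction

Solvers for hard combinatorial problems have complementary strengths, and interleaving several of them is often much faster than running any one. Streeter, Golovin, and Smith (2007) showed that a good way of interleaving can be learned. Polynomially many training instances determine a near-optimal schedule, however the running times of the solvers are correlated.

That guarantee requires running every heuristic on every training instance. The accompanying no-regret strategy likewise explores by solving an instance with all $k$ heuristics. A deployed portfolio produces much weaker data. It halts at the first answer, and we learn only that the other heuristics would have needed more time than they were given.

It is natural to hope that randomizing the deployed schedule repairs this. Randomization does reveal the running time distribution of each heuristic, and the joint distribution of any constant number of them. We show that this is far from enough. Running all heuristics at equal rates is a $k$-approximation that needs no data, and polynomially many logged runs improve this only to about $k^{2/3}$. On the other hand, near-optimality takes far fewer runs than the $2^{\Omega(k)}$ states of the scheduling problem would suggest. We find the whole curve between these extremes.

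### Definitions and notation

We use the model of Streeter, Golovin, and Smith. An instance is a vector $\tau\in(\{1,\dots,B\}\cup\{\infty\})^k$ with at least one finite entry, where $\tau_j$ is the running time of heuristic $h_j$. A *task-switching schedule* $S$ assigns each unit time step to a heuristic. It solves $\tau$ at the first time $c(S,\tau)$ by which some $h_j$ has received $\tau_j$ steps.

Instances come from an unknown distribution $\mu$. We write $C(S)=\mathbb E_\mu[c(S,\tau)]$ and $\mathrm{OPT}=\min_S C(S)\ge1$. The minimum is attained in the finite set $\mathcal S$ of schedules that last $kB$ steps and give $B$ steps to each heuristic.

**Definition (learning from logs).** *A learner chooses $m$ schedules, possibly at random, before seeing any data. Each is run on an independent instance from $\mu$ until that instance is solved. The learner sees the $m$ solution times and winning heuristics, and outputs a schedule $\hat S$. It has ratio $\alpha$ if $\mathbb E[C(\hat S)]\le\alpha\cdot\mathrm{OPT}$ for every $\mu$.*

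Let $m(k,B,\alpha)$ be the least $m\ge1$ for which such a learner exists, and put
$$\Delta(k,\alpha)=\min\{k^{1/4}\alpha^{-1/3},\ k^{1/3}\alpha^{-1/2}\}.$$
Computation on the data is unrestricted. A tilde hides factors polylogarithmic in $k$ and $B$.

### Summary and contributions

Our main result is the following.

**Theorem 1.** *There are absolute constants $c_1,c_2,c_3>0$ such that, for $B\ge k$ and $2\le\alpha\le k^{2/3}$,*
$$c_1\,\Delta(k,\alpha)-c_2\ln k\ \le\ \ln m(k,B,\alpha)\ \le\ c_3\,\Delta(k,\alpha)\ln^4(kB).$$

We treat three settings.

1. **Learning-theoretic.** We prove Theorem 1, and show that ratio $1+\epsilon$ has the same exponent $k^{1/4}$ as every other constant ratio.
2. **Online.** We give a strategy that always stops at the first answer. For fixed $\epsilon$, its total cost on any instance sequence is at most $1+\epsilon$ times that of the best schedule, plus $\exp(\tilde O(k^{1/4}))$.
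3. **Coverage functions.** An $\alpha$-approximation to maximum coverage over $k$ sets takes $\exp(\tilde\Theta(k^{1/4}/\alpha))$ non-adaptive value queries.

All lower bounds are unconditional. The upper bounds concern data, and the learners that attain them do not run in polynomial time.

## Related Work

### Algorithm portfolios

Portfolios were studied by Huberman, Lukose, and Hogg (1997) and Gomes and Selman (2001). Sayag, Fine, and Mansour (2006) and Streeter, Golovin, and Smith (2007) bound the sample complexity of learning schedules from complete tables of running times.

Streeter and Golovin (2008) and Streeter and Smith (2008) give efficient online strategies with limited feedback. Gergatsouli and Tzamos (2022) do so for min-sum set cover. These strategies adapt to their observations and converge to ratio 4, which is NP-hard to improve (Feige, Lovász, & Tetali 2004). One can converge to ratio 1 without re-solving by running a bandit algorithm on the shortest path formulation of Streeter, Golovin, and Smith. The size of that graph is exponential in $k$.

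### Optimization from samples

The closest work technically is that of Balkanski, Rubinstein, and Singer (2017). They show that the best ratio for maximizing a monotone submodular function from polynomially many samples is $k^{1/4}$, up to lower-order factors. Their lower bounds for coverage functions are weaker, and Theorem 6 closes this gap. Our hard functions have exponentially large universes, so we do not subsume their $2^{\Omega(\sqrt{\log k})}$ bound for polynomial-size universes.

Our lower bounds follow their plan of hiding a good group among decoys, matching values on small sets, and masking large sets. We add a sharp matching construction and, for schedules, an interaction between two time scales.

### Polynomial approximation

Estimating a union from low-order intersections is the approximate inclusion–exclusion of Linial and Nisan (1990). Lemma 2 is a variant of Špalek's (2008) dual polynomial for OR. Bogdanov *et al.* (2016) use such duals to construct indistinguishable distributions. Diakonikolas, Kane, and Ren (2025) separate dense from sparse examples to lower the degree needed for learning disjunctions. Our random allocations are a form of Kirkpatrick's (2009) hyperbolic dovetailing.

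## The Learning-Theoretic Setting

Fix $\epsilon\in(0,1]$, and let $\zeta=(\epsilon/(4kB))^4$ and $\lambda=\ln(1/\zeta)>5$. Where no $\epsilon$ is mentioned, take $\epsilon=1$.

### What logs can measure

An *allocation* is a vector $x\in\{0,\dots,B\}^k$, with length $|x|=\sum_jx_j$. To *execute* $x$ is to raise the total time given to each $h_j$ to at least $x_j$. This takes at most $|x|$ steps, and any sequence of allocations takes at most $kB$ steps in total. We write $x\vee y$ for the coordinatewise maximum. Define
$$N_x(\tau)=|\{j:\tau_j\le x_j\}|,\qquad w(\tau)=\sum_j 1/\tau_j .$$
We say that $x$ *fails* if $N_x=0$, and we call $w$ the *speed* of the instance.

**Fact 1.** *$N_x\le\sqrt{|x|\,w}$ and $N_x\le w\max_jx_j$.*

The first inequality is Cauchy–Schwarz over the successful heuristics. The second holds because each of them contributes at least $1/\max_j x_j$ to $w$.

For $\rho\ge0$, let $X_\rho$ be the random allocation with independent coordinates satisfying $\mathbb P[(X_\rho)_j\ge b]=1-e^{-\rho/b}$ for $1\le b\le B$. The next fact follows directly.

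**Fact 2.** *$X_\rho$ fails on $\tau$ with probability $e^{-\rho w(\tau)}$, and $\mathbb E|X_\rho|\le k\rho(1+\ln B)\le k\rho\lambda$.*

These facts complement each other. An instance of high speed is solved by a short random allocation. On an instance of low speed, $N_x$ is small, so the failure of $x$ can be approximated by a polynomial of low degree.

An *experiment* $(v,\sigma)$ is the logging schedule that executes $v\vee X_\sigma$ and then runs all heuristics to time $B$. Its *outcome* is 1 if $v\vee X_\sigma$ failed and 0 otherwise. This can be read from the log. The expected outcome on $\tau$ is
$$g_{v,\sigma}(\tau)=\mathbf 1[N_v=0]\,e^{-\sigma w}.$$

**Lemma 1.** *For every $\rho\ge0$ and $R\ge1$ there is a set $\mathcal E$ of at most $K=\exp(O(\sqrt R\,\lambda^2))$ experiments with the following property. Suppose that allocations $y,z$ and $\beta\in[0,1]$ satisfy*
$$\lambda N_y(\tau)+\beta N_z(\tau)\le R\quad\text{whenever}\quad\rho\, w(\tau)\le30\lambda. \tag{1}$$
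*Then there are coefficients $a_{v,\sigma}$ with $\sum|a_{v,\sigma}|\le K$ such that, for every $\tau$,*
$$\Big|\sum_{(v,\sigma)\in\mathcal E}a_{v,\sigma}\,g_{v,\sigma}(\tau)-\mathbf 1[N_y=0]\,e^{-\rho w-\beta N_z}\Big|\le3\zeta .$$

*Proof.* See Appendix A. □

Repeat each experiment $\lceil(K/\zeta)^2\ln(2K/\zeta)\rceil$ times. By Hoeffding's inequality and a union bound, all mean outcomes are estimated within $\zeta/K$ with probability at least $1-\zeta$. This gives the following.

**Corollary 1.** *For given $\rho$ and $R$, a log of $\exp(O(\sqrt R\lambda^2))$ runs suffices, with probability at least $1-\zeta$, to estimate $\mathbb E_\mu[\mathbf 1[N_y=0]e^{-\rho w-\beta N_z}]$ within $4\zeta$ simultaneously for all $(y,z,\beta)$ satisfying (1).*

### Learning a near-optimal schedule

Let $\rho_0=\epsilon/(k\lambda)$. For $S\in\mathcal S$, let $x_t$ be its allocation after $t$ steps. Define the randomized schedule $S^+$ as follows: in round $t=1,\dots,kB$, execute $x_t$ and then a fresh copy of $X_{\rho_0}$. Put
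$$J(S,\tau)=\sum_{t=0}^{kB-1}\mathbf 1[N_{x_t}=0]\,e^{-t\rho_0w}\ \le\ c(S,\tau).$$
Term $t$ is the probability that $S^+$ reaches round $t+1$. Given that it does, the round costs at most $1+\epsilon$ in expectation. Hence
$$\mathbb E[c(S^+,\tau)]\le(1+\epsilon)J(S,\tau). \tag{2}$$

If $t\rho_0w\le30\lambda$, then Fact 1 gives $N_{x_t}\le\sqrt{tw}\le\lambda\sqrt{30k/\epsilon}$. So Corollary 1 applies to term $t$, with $\rho=t\rho_0$ and $R=\lambda^2\sqrt{30k/\epsilon}$. With probability at least $1-kB\zeta$, we therefore know $\mathbb E_\mu J(S,\tau)$ within $4kB\zeta$ for every $S\in\mathcal S$.

Choose $S$ with the least estimate and output a draw of $S^+$. The expected cost is at most
$$(1+\epsilon)(\mathrm{OPT}+8kB\zeta)+k^2B^2\zeta\le(1+4\epsilon)\mathrm{OPT}.$$
Rescaling $\epsilon$ proves the following theorem.

**Theorem 2.** $\ \ln m(k,B,1+\epsilon)=O\big((k/\epsilon)^{1/4}\lambda^3\big)$.

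### Learning an approximation from less data

For larger ratios we replace $\mathbf 1[N_z=0]$ by the softer function $e^{-\beta N_z}$, which has lower approximate degree. The learner may be unable to estimate the cost of its own output. It can still guarantee that adding the optimal schedule's runs would help little.

Given $1\le a\le k^{2/3}$, set
$$M=\Delta(k,a)^2,\qquad Q=\frac{k}{aM^2},\qquad\beta=\frac Qa .$$

**Algorithm for constructing a schedule from logs:**

1. For each power of two $t\le kB$, starting from $t=1$:

   (a) Set $\rho=at/k$ and $\Psi(y,z)=\mathbb E_\mu[\mathbf 1[N_y=0]e^{-\rho w-\beta N_z}]$. Obtain estimates $\hat\Psi$ from Corollary 1 with $R=10\lambda^2M$.

   (b) Among allocations with $|y|\le t/Q$, choose $y$ to minimize $\hat\Psi(y,0)$. Set $\psi=\hat\Psi(y,0)+5\zeta$.

   (c) Among allocations with $|z|\le2at$ and $\max_jz_j\le t$, choose $z$ to minimize $\hat\Psi(y,z)+\psi|z|/(at)$.

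   (d) Append the execution of $y\vee z\vee X_\rho$ to the schedule, with $X_\rho$ drawn afresh.

2. Finish the schedule by running all heuristics to time $B$.

The experiments in step 1(a) do not depend on the data, so all of them can be logged in advance.

**Theorem 3.** *The algorithm uses $\exp(O(\Delta(k,a)\lambda^3))$ logged runs and has ratio at most $25a\lambda^2$.*

*Proof.* See Appendix A. □

The upper bound of Theorem 1 follows. If $\alpha\ge25\lambda^2$, take $a=\alpha/(25\lambda^2)$ and use $\Delta(k,a)\le5\lambda\Delta(k,\alpha)$. Otherwise apply Theorem 2 with $\epsilon=1$ and use $k^{1/4}\le5\lambda\Delta(k,\alpha)$.

### A matching lower bound

The hard distributions have two kinds of instances. *Easy* instances are solved by a small set of short runs. *Hard* instances require long runs from one special group, hidden among $\Theta(\alpha)$ groups. All groups also solve some easy instances, and we tune these successes to cancel the special group's signal.

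A logging schedule could expose the special group by first eliminating the easy instances. But it does not know which heuristics do so, and unrelated successes end the run before it has tried enough of them.

**Theorem 4.** *There is an absolute constant $c>0$ such that, for $B\ge k$ and $1\le\alpha\le k^{2/3}$,*
$$m(k,B,\alpha)\ge 2^{\lfloor c\Delta(k,\alpha)\rfloor/6}/(168k).$$

*Proof.* See Appendix A. □

This completes the proof of Theorem 1.

## The Online Setting

Now let $\tau^{(1)},\dots,\tau^{(n)}$ be an arbitrary fixed sequence of instances, presented one at a time. Lemma 1 holds for each instance separately, so it applies without any distributional assumption.

**Theorem 5.** *For every $\epsilon\in(0,1]$ there is a strategy that stops each instance at its first answer and has expected total cost at most*
$$(1+\epsilon)\min_S\sum_{i=1}^nc(S,\tau^{(i)})+\exp\Big(O\big((k/\epsilon)^{1/4}\lambda^3\big)\Big).$$

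*Proof.* Apply Lemma 1 to the $kB$ terms of $J$. For some $K'=\exp(O((k/\epsilon)^{1/4}\lambda^3))$, we obtain a set $\mathcal E$ of at most $K'$ experiments and, for each $S\in\mathcal S$, a function
$$P(S,\tau)=\sum_{\eta\in\mathcal E}a_\eta(S)\,g_\eta(\tau)$$
with $\sum_\eta|a_\eta(S)|\le K'$ and $|P-J|\le3kB\zeta\le\epsilon$.

On each instance, with probability $p=\epsilon/(kB)$, run a uniformly random experiment $\eta$. If its outcome is $b$, charge every $S$ the estimated loss $|\mathcal E|\,a_\eta(S)\,b/p$. Otherwise, charge every $S$ zero, draw $S_i$ by exponential weights on the past estimated losses, and run $S_i^+$.

The estimated losses are unbiased for $P(S,\tau^{(i)})$ and have magnitude at most $K'^2/p$. On $N$ experts with losses of magnitude at most $H$, exponential weights has regret $O(H\sqrt{n\ln N})$ (Cesa-Bianchi & Lugosi 2006). Since $|\mathcal S|\le k^{kB}$, the expected regret in terms of $P$ is at most $K''\sqrt n$, where $K''=\mathrm{poly}(K',k,B,1/\epsilon)$.

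Let $V\ge n$ be the optimal total cost. Experiments cost at most $\epsilon n$ in expectation. By (2), the expected total cost is at most
$$\epsilon n+(1+\epsilon)\big(V+2\epsilon n+K''\sqrt n\big).$$
Use $K''\sqrt n\le\epsilon n+K''^2/\epsilon$ and rescale $\epsilon$. □

## The Extension to Coverage Functions

Given $k$ subsets of a weighted universe, the coverage function $f(Z)$ is the weight of the union of the sets indexed by $Z$. The goal is to maximize $f(Z)$ subject to $|Z|\le T$. A *non-adaptive* algorithm chooses its queries in advance and receives their exact values. It has ratio $\alpha$ if its expected value is always at least $1/\alpha$ times the optimum.

**Theorem 6.** *For $2\le\alpha\le k^{1/4}$, let $m$ be the least number of non-adaptive queries that achieves ratio $\alpha$ for every $T$. Then*
$$\Omega(k^{1/4}/\alpha)-O(\ln k)\ \le\ \ln m\ \le\ O\big((k^{1/4}/\alpha)\ln^3k\big).$$
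*Moreover, ratio $1+\epsilon$ is achievable with $\exp(O((k/\epsilon)^{1/4}\ln^3(4k/\epsilon)))$ non-adaptive queries.*

*Proof.* See Appendix A. □

With polynomially many non-adaptive queries, coverage functions are therefore as hard as general monotone submodular functions. With subexponentially many they are strictly easier. For general submodular functions, any constant improvement on $1-1/e$ takes $\exp(\Omega(k))$ queries, even adaptive ones (Nemhauser & Wolsey 1978; Vondrák 2013).

## Conclusions

We determined, up to polylogarithmic factors in the exponent, how many censored runs are needed to learn a task-switching schedule at each approximation ratio. Complete tables of running times give near-optimal schedules from polynomially many instances, and adaptive experimentation approaches ratio 4. With neither, the best ratio from polynomially many instances is $\tilde\Theta(k^{2/3})$.

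We have not settled the fully adaptive case. Theorem 5 shows that a strategy that never re-solves an instance can beat ratio 4 after subexponentially many instances. Whether polynomially many suffice remains open.

## Appendix A: Proofs

We use two published results.

- **(A)** For $R>0$ and $0<\zeta<1$, some polynomial of degree $O\big(\sqrt{\max\{R,\ln(1/\zeta)\}\ln(1/\zeta)}\big)$ is within $\zeta$ of $e^{-s}$ on $[0,R]$ (Sachdeva & Vishnoi 2014).
- **(B)** A hypergeometric variable with mean at most $x/6$ is at least $x$ with probability at most $2^{-x}$. This is the Chernoff bound, which holds for sampling without replacement (Hoeffding 1963).

The *weight* of a polynomial or linear combination is the sum of the absolute values of its coefficients.

### Proof of Lemma 1

Let $U=\lambda N_y+\beta N_z$. Since $U\le k(\lambda+1)$ always, we may assume $R\le k(\lambda+1)$. Take the polynomial $p$ from (A), of degree at most $d=O(\sqrt R\lambda)$, where $d\ge1$. It is bounded by 2 on $[0,1]$. Lagrange interpolation at the points $i/d$ shows that its weight is at most $2(d+1)(2d)^d$.

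The function $U$ is affine in the indicators $\mathbf 1[\tau_j>b]$, with weight at most $2k(\lambda+1)$. A product of at most $d$ such indicators equals $\mathbf 1[N_v=0]$ for an allocation $v$ with at most $d$ nonzero entries. So $p(U)$ is a combination of these functions, of weight at most
$$A=2(d+1)\big(4dk(\lambda+1)\big)^d=\exp(O(d\lambda)).$$
In particular $|p(U)|\le A$ for every $\tau$.

We must suppress the instances on which $p(U)$ is large. Let $D=\lceil4(\lambda+\ln A)\rceil$ and $\varphi(s)=\mathbb P[\mathrm{Bin}(D,s)\ge D/2]$. This is a polynomial in $s$ of degree at most $D$ and weight at most $3^D$. By Hoeffding's inequality, $\varphi\ge1-\zeta$ on $[0.9,1]$ and $\varphi\le\zeta/A$ on $[0,0.1]$. Define
$$P=e^{-\rho w}\,\varphi\big(e^{-\rho w/(10\lambda)}\big)\,p(U).$$
Then $|P-e^{-\rho w-U}|\le2\zeta$ in each of the three possible cases.

- If $\rho w\le\lambda$, then $\varphi\ge1-\zeta$, and $|p(U)-e^{-U}|\le\zeta$ by (1).
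- If $\lambda<\rho w\le30\lambda$, then $e^{-\rho w}\le\zeta$, and $|\varphi\, p(U)-e^{-U}|\le1+\zeta$ by (1).
- If $\rho w>30\lambda$, then $\varphi\le\zeta/A$, so $|P|$ and $e^{-\rho w-U}$ are both at most $\zeta$.

Also $|e^{-\lambda N_y}-\mathbf 1[N_y=0]|\le\zeta$, so the total error is at most $3\zeta$.

Expanding $P$ gives a combination of weight at most $3^DA$ of the functions $g_{v,\sigma}$. Here $v$ has at most $d$ nonzero entries and $\sigma=\rho(1+i/(10\lambda))$ for some $0\le i\le D$. There are at most $(D+1)(kB+1)^d$ such experiments, and this set does not depend on $y$, $z$ or $\beta$. The weight and the count are both $\exp(O(\sqrt R\lambda^2))$. □

### Proof of Theorem 3

The definition of $M$ gives
$$M^3=\frac{k}{a^2}\min\{\sqrt k,\ k/a\},\qquad 1\le M\le\sqrt k,\qquad \sqrt k\le aM\le k^{2/3}.$$
Hence $1/k\le\beta\le1$ and $1/Q\le a\le k$.

*The estimates are valid.* Fix $t$, and suppose $\rho w\le30\lambda$, that is, $w\le30\lambda k/(at)$. For the allocations allowed in steps 1(b) and 1(c), Fact 1 gives
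$$N_y\le\sqrt{\frac{30\lambda k}{aQ}}=\sqrt{30\lambda}\,M,\qquad \beta N_z\le30\lambda\beta\min\{\sqrt k,\ k/a\}=30\lambda M .$$
So (1) holds with $R=10\lambda^2M$, and Corollary 1 gives the stated number of runs. The event that some estimate has error above $4\zeta$ contributes at most $k^2B^2\zeta\le1$ to the expected cost. Assume from now on that it does not occur.

**Claim 1.** The allocation $y\vee z\vee X_\rho$ built at stage $t$ has expected length at most $3a\lambda t$ and fails with probability at most $4\,\mathrm{OPT}/t$.

*Proof (of Claim 1).* All estimates are at least $-4\zeta$, so $\psi>0$. Comparing $z$ with $0$ in step 1(c) gives
$$\psi|z|/(at)\le\hat\Psi(y,0)-\hat\Psi(y,z)\le\psi.$$
Thus $|z|\le at$. Also $|y|\le at$ and $\mathbb E|X_\rho|\le a\lambda t$, which proves the length bound.

By Markov's inequality, an optimal schedule in $\mathcal S$ is still unsuccessful at time $t/Q$ with probability at most $Q\cdot\mathrm{OPT}/t$. Its allocation at that time is a candidate in step 1(b). Therefore
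$$\psi\le Q\cdot\mathrm{OPT}/t+9\zeta .$$

Let $x$ be the optimal schedule's allocation at time $t$. Let $\pi$ be the probability that $x$ succeeds while $y\vee z\vee X_\rho$ fails. The allocation $z\vee x$ is a candidate in step 1(c), and its length exceeds $|z|$ by at most $t$. Hence
$$\frac\beta2\,\pi\ \le\ (1-e^{-\beta})\,\pi\ \le\ \Psi(y,z)-\Psi(y,z\vee x)\ \le\ \frac\psi a+8\zeta .$$
Since $a\beta=Q$, this yields $\pi\le2\,\mathrm{OPT}/t+34k\zeta\le3\,\mathrm{OPT}/t$. Finally, $x$ itself fails with probability at most $\mathrm{OPT}/t$. □

Stage 1 costs at most $3a\lambda$. Stage $t\ge2$ is reached with probability at most $8\,\mathrm{OPT}/t$, independently of its own random allocation, so it contributes at most $24a\lambda\,\mathrm{OPT}$. There are at most $\lambda$ stages. The last has $t>kB/2$, so step 2 contributes at most $8\,\mathrm{OPT}$. The total is at most $(24a\lambda^2+9)\,\mathrm{OPT}\le25a\lambda^2\,\mathrm{OPT}$. □

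### Two lemmas for the lower bounds

Fix an integer $d\ge1$. Let $u=d^2+1$, and let $j_r=r^2+1$ for $0\le r\le d$.

**Lemma 2.** *There are reals $\omega_0,\dots,\omega_d$ with $W:=\sum_r|\omega_r|\le13$ such that $\sum_r\omega_r\,p(j_r)=p(0)$ for every polynomial $p$ of degree at most $d$.*

*Proof.* Take the Lagrange weights $\omega_r=\prod_{s\ne r}j_s/(j_s-j_r)$. We have $\prod_sj_s\le(d!)^2\sinh(\pi)/\pi<4(d!)^2$. The product $\prod_{s\neq r}|s^2-r^2|$ equals $(d!)^2$ for $r=0$, and equals $(d+r)!\,(d-r)!/2\ge(d!)^2/2$ for $r\ge1$. Hence $W\le4+8\sum_{r\ge1}1/(r^2+1)\le13$. □

Let $G$ be a set divided into $L$ groups of size $T$, and let $0<\theta_0\le1/u$. A *decoy set* is a random subset of $G$ drawn as follows.

1. Choose $r$ with probability $|\omega_r|/W$, and choose independent uniform signs $\xi_1,\dots,\xi_L$.
2. Include each member of each group with sign $+1$ independently with probability $\theta_0j_r$.

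For a group $p$, let $\chi_p=-\xi_p\,\mathrm{sgn}(\omega_r)/j_r$. Then $|\chi_p|\le1$ and $\mathbb E\chi_p=0$.

**Lemma 3.** *Let $Y\subseteq G$ have $n$ members, $n_p$ of them in group $p$. Then*
$$\mathbb E\big[\chi_p\cdot\mathbf 1[\text{the decoy set misses }Y]\big]=\frac{\theta_0n_p}{2W}(1+\delta),$$
*where $\delta=0$ if $n\le d$, and $|\delta|\le13\cdot2^{-d}$ if $n\theta_0u\le d/6$.*

*Proof.* Let $n_l$ be the number of members of $Y$ in group $l$. Averaging over the signs shows that the left side equals $\frac{\theta_0}{2W}\sum_r\omega_r\,h(\theta_0j_r)$, where
$$h(\theta)=\frac{1-(1-\theta)^{n_p}}{\theta}\prod_{l\ne p}\frac{1+(1-\theta)^{n_l}}2 .$$
The case $n_p=0$ is trivial. Otherwise $h/n_p$ is a convex combination of the polynomials $(1-\theta)^s$ with $s<n$, each of which equals 1 at zero.

If $n\le d$, Lemma 2 applies exactly. If $n\theta\le d/6$, then $(1-\theta)^s$ differs from its degree-$d$ Taylor polynomial by at most
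$$\binom{s}{d+1}\theta^{d+1}\le\Big(\frac{e\,n\theta}{d+1}\Big)^{d+1}\le2^{-d}.$$
Apply Lemma 2 to the Taylor polynomials and use $W\le13$. □

### Proof of Theorem 4

*Parameters.* Write $\Delta=\Delta(k,\alpha)$ and $d=\lfloor c\Delta\rfloor$. The theorem is trivial if $d=0$, so assume $d\ge1$. Then $u\le2c^2\Delta^2$. Set
$$L=\lceil73\alpha\rceil,\qquad T=\lceil\sqrt k/L\rceil,\qquad g=LT,\qquad \ell=\Big\lfloor\frac k{6ug}\Big\rfloor,\qquad F=\ell g,$$
$$\theta_0=\frac{k}{36g^2u},\qquad q=\frac{u}{u+T\ell},\qquad\kappa=\frac{2W^2q}{(1-q)T\theta_0}.$$
Since $g\ge\sqrt k$, we have $\theta_0\le1/u$. Let $\gamma=\max\{\sqrt k,\alpha\}$, so that $g=O(\gamma)$. The definition of $\Delta$ gives
$$\Delta^2\gamma\le k,\qquad\Delta^4\alpha\le k,\qquad\Delta^6\alpha^2\gamma=k^2 .$$
For a sufficiently small absolute constant $c$, these three relations imply, in order,
$$6ug\le k,\qquad T\ell\ge\frac{k}{12uL}\ge u,\qquad\kappa=\frac{72W^2u^2L^2}{\ell k}\le\frac{864W^2u^3L^2g}{k^2}\le1 .$$
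In particular $\ell\ge1$, $u+g\le k$ and $F\le k\le B$.

*The distributions.* Choose uniformly at random disjoint sets of heuristics $E$ and $G$, with $|E|=u$ and $|G|=g$, and a division of $G$ into $L$ groups of size $T$. Call this the *placement*.

Each heuristic receives one or more finishing times, and $\tau_j$ is the least of them. The *background* times are independent of each other and of everything else. Every heuristic receives time 1 with probability $1/F$, time $\ell$ with probability $1/g$, and time $F$ always.

The *structural* times depend on the type of the instance, which is hard with probability $q$ and easy otherwise. Under the reference distribution $\mu_0$:

- A hard instance has no structural times.
- For an easy instance, choose $r'$ with probability $|\omega_{r'}|/W$. A uniformly random $j_{r'}$-subset of $E$ receives time 1. An independent decoy set in $G$ receives time $\ell$.

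For each group $p\in\{1,\dots,L\}$, the distribution $\mu_p$ differs from $\mu_0$ in two ways:

- On a hard instance, one uniformly random member of group $p$ receives time $\ell$.
- The law of an easy instance is reweighted by the density $1+\kappa\,\mathrm{sgn}(\omega_{r'})\chi_p$, which is nonnegative and has mean 1.

Under $\mu_p$, run each member of $E$ for one step and then each member of group $p$ for $\ell$ steps. The first part solves all easy instances and the second solves all hard ones. Thus
$$\mathrm{OPT}\le u+qT\ell=q(u+2T\ell)\le3qT\ell. \tag{3}$$

*Cancellation.* Consider an allocation that gives no heuristic more than $F$ steps. Suppose it starts $i\le d$ members of $E$, and runs a set $Y\subseteq G$ for at least $\ell$ steps, where $|Y|\le d/(6\theta_0u)$.

A random $j$-subset of $E$ misses those $i$ members with probability $\prod_{s=0}^{i-1}(u-j-s)/(u-s)$. This is a polynomial in $j$ of degree at most $d$ that equals 1 at $j=0$. By Lemmas 2 and 3, passing from $\mu_0$ to $\mu_p$ changes the probability that no structural time is reached by
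$$-\frac{q\,n_p}{T}+(1-q)\,\kappa\cdot\frac1W\cdot\frac{\theta_0n_p}{2W}(1+\delta)=\frac{q\,n_p}{T}\,\delta .$$
The background is independent and the same under both distributions. So the failure probabilities of the allocation differ by at most $13\cdot2^{-d}$.

*The logs hide $p$.* Condition on the learner's random bits, and fix one of its logging schedules. Let $t^\circ$ be the first time at which this schedule has done one of the following:

- started $dF$ heuristics;
- run $dg$ heuristics for at least $\ell$ steps;
- run some heuristic for $F$ steps.

The background alone solves the instance by time $t^\circ$ with probability at least $1-e^{-d}$.

Over the random placement, the number of members of $E$ started by time $t^\circ$ has mean at most $dFu/k\le d/6$. The number of members of $G$ run for $\ell$ steps has mean at most $dg^2/k=d/(36\theta_0u)$. By (B), with probability at least $1-2\cdot2^{-d/6}$, the cancellation above applies at every time up to $t^\circ$.

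Fix such a placement. The log entry is determined by the solution time, which has at most $2k+1$ possible values up to $t^\circ$. The probability of each value differs by at most $26\cdot2^{-d}$ between $\mu_0$ and $\mu_p$. So the total variation distance between the two laws of the entry is at most
$$13(2k+1)2^{-d}+e^{-d}\le40k\,2^{-d}.$$

Now choose $p$ uniformly. Consider the joint law of the placement, $p$, and the learner's output. Summing over the $m$ runs, this law changes by at most $42km\,2^{-d/6}$ in total variation when the logs are drawn from $\mu_0$ instead of $\mu_p$. Suppose $m\le2^{d/6}/(168k)$, so that this distance is at most $1/4$.

*The output is slow.* If the logs come from $\mu_0$, the output is independent of $p$ given the placement. The structural solver of a hard instance of $\mu_p$ is then uniform in $G$. By time $F/6$ the output has started at most $F/6$ heuristics and has run at most $g/6$ of them for $\ell$ steps. So it has solved a hard instance with probability at most
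$$\frac F6\cdot\frac1F+\frac g6\cdot\frac1g+\frac g6\cdot\frac1g=\frac12 .$$
With logs from $\mu_p$, this probability is at most $3/4$. The learner's expected cost, averaged over the placement and $p$, is therefore at least
$$qF/24=qT\ell\cdot L/24>3\alpha\,qT\ell .$$
By (3), its ratio exceeds $\alpha$ on some $\mu_p$. □

### Proof of Theorem 6

*Lower bound.* Let $d=\lfloor ck^{1/4}/\alpha\rfloor$, and assume $d\ge1$. Set $L=\lceil9\alpha\rceil$, $T=26uL$, $g=LT$ and $\theta_0=1/u$. For small $c$ we have $24g^2\le k$.

Among the $k$ sets, place at random a collection $G$ of $L$ groups of size $T$, and $g$ further disjoint *blocks* of size $\lfloor k/(2g)\rfloor$. For a group $p$, define $f_p$ by describing which sets contain a random element of the universe.

- The element lies in all sets of one uniformly random block.
- Independently, with probability $1-1/L$, it lies in one uniformly random set of group $p$. Otherwise it lies in the members of a decoy set, whose law is reweighted by $1+\kappa\chi_p$. Here $\kappa=2Wu(L-1)/T\le1$.

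Group $p$ shows that the optimum is at least $1/2$.

Suppose a query contains at most $d$ members of $G$. By Lemma 3, the terms that depend on $p$ in the probability of missing those members sum to
$$-\Big(1-\frac1L\Big)\frac{n_p}T+\frac\kappa L\cdot\frac{n_p}{2Wu}=0.$$
So the value of the query does not depend on $p$. The same is true of a query that meets every block, since its value is 1.

By (B), a query of size below $4gd$ is of the first kind except with probability $2^{-d}$. A larger query is of the second kind except with probability $ge^{-d}$, because each block has size at least $k/(4g)$. So if $m\le2^d/((k+1)L)$, then with probability at least $1-1/L$ no answer depends on $p$.

In that case, averaged over $p$, the output covers weight at most $T/g=1/L$ through blocks, at most $1/L$ through decoy sets, and at most $1/L$ through the single set of group $p$. Its expected value overall is at most $4/L<1/(2\alpha)$. Hence ratio $\alpha$ requires $m>2^d/((k+1)L)$.

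*Upper bounds.* Query $f([k])$ and normalize it to 1. A random element of the covered universe is then an instance with $B=1$, and $w$ is the number of sets containing it. The optimum value $f^*$ is at least $1/k$. The query value $1-f(v\vee X_\sigma)$ lies in $[0,1]$ and has the same mean as the outcome of experiment $(v,\sigma)$, so Corollary 1 applies.

For ratio $1+\epsilon$, set $\rho=\epsilon T/k$ if $T\ge1/\epsilon$, and $\rho=0$ otherwise. If $|Z|=T$ and $\rho w\le30\lambda$, then $N_Z\le\sqrt{30\lambda k/\epsilon}$. This follows from Fact 1 in the first case and from $T\le\min\{k,1/\epsilon\}$ in the second. So, within the stated number of queries and with probability at least $1-\zeta$, we find a $T$-set $Z$ with $\mathbb Ef(Z\cup X_\rho)\ge f^*-8\zeta$.

Output a random $T$-subset of $Z\cup X_\rho$. If $\rho=0$, nothing is lost. Otherwise, condition on a given element being covered by $Z\cup X_\rho$. The conditional mean of $|X_\rho|$ is at most $\epsilon T+1$, as one sees by conditioning on the first set in $X_\rho$ that contains the element when $Z$ does not cover it. By Jensen's inequality, the element stays covered with probability at least $T/(T+\epsilon T+1)\ge1-2\epsilon$. Rescaling $\epsilon$ proves the claim, and also handles $2\le\alpha<17$.

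For $\alpha\ge17$, let $a=\lfloor\alpha/17\rfloor$, $\rho=aT/k$ and $\beta=1/a^2$. Define $\Psi(Z)=\mathbb E[e^{-\rho w-\beta N_Z}]$. For $|Z|\le aT$, Fact 1 shows that (1) holds with $y=0$ and $R=\sqrt{30\lambda k}/a^2$. This gives the stated number of queries.

Starting from $Z=\emptyset$, repeat $a$ times: add the $T$-set that minimizes the estimate of $\Psi$. Let $Z^*$ be an optimal solution, and for the final $Z$ put
$$\pi=\mathbb E\big[e^{-\rho w}\,\mathbf 1[N_Z=0,\ N_{Z^*}\ge1]\big].$$
Every step could have added $Z^*$, so every step lowers $\Psi$ by at least $\beta\pi/2-8\zeta$.

Let $v_1$ be the expected value of a random $T$-subset of $Z$, and $v_2$ that of a random $T$-subset of $[k]$. Then $v_1\ge\mathbb E[1-e^{-N_Z/a}]$ and $v_2\ge\mathbb E[1-e^{-\rho w/a}]$. Consequently
$$v_1\ge\Psi(\emptyset)-\Psi(Z)\ge\frac{\pi}{2a}-8a\zeta,\qquad v_1\ge\frac{\mathbb P[N_Z\ge1]}{2a},\qquad v_2\ge\frac{\mathbb E[1-e^{-\rho w}]}a .$$
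Combining these,
$$f^*\le\pi+\mathbb P[N_Z\ge1]+\mathbb E[1-e^{-\rho w}]\le4a(v_1+v_2)+16a^2\zeta ,$$
and $16a^2\zeta\le f^*/2$. Output each of the two random subsets with probability $1/2$. Allowing for failure of the estimates, the expected value is at least $(1-\zeta)f^*/(16a)\ge f^*/\alpha$. □
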